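\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^n}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
For time-invariant delay systems, global asymptotic stability is uniform and exponential up to a homeomorphism of the state space
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A. Chaillet, F. Wirth, A. Mironchenko and L. Brivadis showed that a globally asymptotically stable time-delay system may converge arbitrarily slowly from a bounded set. We prove that this can always be removed by a change of coordinates. For every globally asymptotically stable retarded system whose right-hand side is Lipschitz on bounded sets, there is a homeomorphism $H$ of the space of continuous histories, fixing the origin, such that $\|H(x_t)\|\leq e^{-t}\|H(x_0)\|$ along all solutions. If the system has an exponentially stable linearization, $H$ can be taken locally bi-Lipschitz, with any decay rate below the linearized one. Uniform global asymptotic stability is exactly the case in which an exponential estimate can be obtained with $H$ and $H^{-1}$ bounded on bounded sets. We give versions for input-to-state stability and for classes of semilinear evolution equations, and we show that the result is false for general semiflows.
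\end{abstract}

\section{Introduction}

For an ordinary differential equation (ODE), global asymptotic stability (GAS) automatically comes with bounds on the overshoot and on the convergence time that are uniform over bounded sets of initial states \cite{Massera}. This stronger property, uniform global asymptotic stability (UGAS), underlies converse Lyapunov theory and input-to-state stability (ISS).

Whether time-delay systems (TDS) share this feature remained open for a long time \cite{survey,KPCW}. They do when reachability sets are bounded \cite{KPCW}. For discrete delays, they also do if GAS is required for all essentially bounded initial states \cite{BCMW}. On the usual space of continuous histories, however, Mancilla-Aguilar and Haimovich \cite{MH} found a GAS system with unbounded transients from a ball. Chaillet, Wirth, Mironchenko and Brivadis \cite{CWMB} then found one whose origin is not even uniformly globally attractive (UGA), although it is locally exponentially stable.

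These examples leave the nature of the obstruction open. GAS depends only on the topology of the state space, whereas UGA and UGAS also refer to its bounded sets. Homeomorphisms of $\R^n$ preserve bounded sets, but homeomorphisms of the space of histories need not. The slow convergence in \cite{CWMB} could thus be an intrinsic feature of the dynamics, or it could come from a poor choice of coordinates.

For ODEs, the gap between asymptotic and exponential stability is of the second kind. Gr\"une, Sontag and Wirth \cite{GSW} proved that, in dimensions other than $4$ and $5$, a change of variables turns any UGAS system into an exponentially stable one, and they obtained a similar result for ISS. Their work builds on \cite{Wilson}; see \cite{KS,Jongeneel} for recent developments in finite dimension. These proofs slide along solutions, or along the gradient lines of a smooth Lyapunov function, between compact level sets. For TDS, solutions may merge and usually cannot be continued backward, and level sets are not compact. Remetrization results in the spirit of \cite{Meyers} do apply in infinite dimension, but they produce an abstract distance, which need not be a norm in any coordinates.

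In this paper, we show that the obstruction is never intrinsic. Every GAS time-delay system satisfies
\[
\|H(x_t)\|\leq e^{-t}\|H(x_0)\|
\]
for some homeomorphism $H$ of its state space. We assume only that the right-hand side is Lipschitz on bounded sets. When the linearization is exponentially stable, as in \cite{CWMB}, an exponential estimate without overshoot holds with $H$ and $H^{-1}$ locally Lipschitz. We also show that every continuous coercive Lyapunov-Krasovskii functional with exponential decay is the norm in suitable coordinates, up to a factor arbitrarily close to $1$. This yields characterizations of UGAS and ISS. The methods extend to large classes of semilinear evolution equations, but not to all semiflows: the theorem of \cite{GSW} fails for some continuous semiflow on every infinite-dimensional separable Banach space.

Section \ref{sec-prel} contains the definitions and the topological facts that we use. The results are stated in Section \ref{sec-main} and proved in Section \ref{sec-proofs}.

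\section{Preliminaries}\label{sec-prel}

\subsection{Notation}

We fix $\theta>0$ and equip $\X:=C([-\theta,0],\R^n)$ with the supremum norm $\|\cdot\|$ built on the Euclidean norm $|\cdot|$. The history of a signal $x$ at time $t$ is $x_t(\sigma):=x(t+\sigma)$, $\sigma\in[-\theta,0]$. For an input $u$, $\|u\|$ is its essential supremum. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones \cite{survey}. The letter $E$ stands for an infinite-dimensional separable real Banach space, such as $\X$. Its unit sphere is $\Sph$, and $B_r$ is its open ball of radius $r$ about $0$. A map is \emph{bounded} if it sends bounded sets to bounded sets.

\subsection{Definitions}

We study the system
\begin{align}\label{eq-sys}
\dot x(t)=f(x_t),
\end{align}
with $f:\X\to\R^n$ Lipschitz on bounded sets and $f(0)=0$. We write $T_t\phi:=x_t$ for the maximal solution with $x_0=\phi$. The map $(t,\phi)\mapsto T_t\phi$ is continuous on its open domain, and bounded solutions exist for all $t\geq0$ \cite{HVL}. By Gr\"onwall's lemma, for each ball there are $L,h_0>0$ such that, for $\phi,\psi$ in this ball,
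\begin{align}\label{eq-lip}
\|T_h\phi-T_h\psi\|\leq e^{Lh}\|\phi-\psi\|,\quad\forall h\in[0,h_0].
\end{align}

\begin{definition}[AS, GAS]
The \emph{region of attraction} $\D$ is the set of those $\phi$ for which $T_t\phi$ exists for all $t\geq0$ and tends to $0$. The origin is \emph{asymptotically stable (AS)} if it is Lyapunov stable and interior to $\D$. The system is \emph{GAS} if moreover $\D$ is the whole state space.
\end{definition}

When the origin is AS, $\D$ is open and $T_t\phi\to0$ uniformly on compact subsets of $\D$. We set $\D_*:=\D\setminus\{0\}$.

\begin{definition}[UGA, UGAS]
The origin is \emph{UGA} if $T_t\phi\to0$ uniformly on every ball. The system is \emph{UGAS} if $\|T_t\phi\|\leq\beta(\|\phi\|,t)$ for some $\beta\in\mathcal{KL}$, all $\phi$ and all $t\geq0$.
\end{definition}

Here and below, an estimate for all $t\geq 0$ includes the existence of the solution. We also consider
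\begin{align}\label{eq-input}
\dot x(t)=f(x_t,u(t)),
\end{align}
where $f:\X\times\R^m\to\R^n$ is Lipschitz on bounded sets, $f(0,0)=0$, and $u$ is measurable and essentially bounded.

\begin{definition}[ISS]
The system \eqref{eq-input} is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all its solutions satisfy $\|x_t\|\leq\beta(\|x_0\|,t)+\gamma(\|u\|)$ for all $t\geq 0$.
\end{definition}

\begin{definition}[LKF]\label{def-LKF}
Let the origin be AS. By a \emph{Lyapunov-Krasovskii functional (LKF)} we mean a continuous $V:\D\to\R_{\geq0}$ with $V(0)=0$ such that, for some $\alpha\in\mathcal K_\infty$, all $\phi\in\D$ and all $t\geq0$,
\[
V(\phi)\geq\alpha(\|\phi\|),\qquad V(T_t\phi)\leq e^{-t}V(\phi).
\]
\end{definition}

An LKF is not required to be bounded on bounded sets.

\begin{definition}[Change of coordinates]
A \emph{change of coordinates on $\D$} is a homeomorphism $H$ from $\D$ onto the whole state space with $H(0)=0$. It is \emph{locally bi-Lipschitz} if $H$ and $H^{-1}$ are Lipschitz near every point.
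\end{definition}

\subsection{Facts from infinite-dimensional topology}

An \emph{$\ell^2$-manifold} is a separable metrizable space locally homeomorphic to $\ell^2$. A space is \emph{homotopically trivial} if it is nonempty and every continuous map into it from a Euclidean sphere $S^k$, $k\geq0$, extends continuously to the closed ball. A closed subset of a metric space is a \emph{$Z$-set} if every continuous map from the Hilbert cube into the space is a uniform limit of continuous maps that miss this subset. We write $\cong$ for ``is homeomorphic to''. The following results are classical; see also the monographs \cite{BP,Sakai}.

\begin{itemize}
\item[(T1)] $E\cong\ell^2$ \cite{Kadec}. Also, $\ell^2\times Y\cong\ell^2$ for every finite tree $Y$, in particular for a compact interval \cite{Torunczyk}.
\item[(T2)] Every homotopically trivial $\ell^2$-manifold is homeomorphic to $\ell^2$ \cite{Henderson,Palais}. In particular, $\Sph\cong\ell^2$.
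\item[(T3)] Given an open cover of an $\ell^2$-manifold $M$, there is a homeomorphism $G:M\times\ell^2\to M$ such that $G(\phi,\xi)$ and $\phi$ always lie in a common member of the cover \cite{AS,Schori}.
\item[(T4)] Every homeomorphism between two $Z$-sets of $\ell^2$ extends to a homeomorphism of $\ell^2$ \cite{Anderson}.
\end{itemize}

\section{The change of coordinates}\label{sec-main}

\subsection{Main statements}

Our first result holds on any region of attraction.

\begin{theorem}[AS $\Rightarrow$ uniform exponential decay]\label{th-main}
Let the origin of \eqref{eq-sys} be AS, with region of attraction $\D$.
\begin{enumerate}
\item\label{item1} There is a change of coordinates $H$ on $\D$, with $H^{-1}$ bounded, such that, for all $x_0\in\D$,
\begin{align}\label{eq-main}
\|H(x_t)\|\leq e^{-t}\|H(x_0)\|,\quad\forall t\geq0.
\end{align}
\item\label{item2} Suppose that $f$ is Fr\'echet differentiable at $0$ and that the solution semigroup $S_t$ of $\dot x(t)=Df(0)x_t$ satisfies $\|S_t\|\leq Ce^{-\nu t}$ with $C,\nu>0$. Then, for each $\mu\in(0,\nu)$, there is a locally bi-Lipschitz change of coordinates $H$ on $\D$, with $H^{-1}$ bounded, such that, for all $x_0\in\D$,
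\begin{align}\label{eq-main2}
\|H(x_t)\|\leq e^{-\mu t}\|H(x_0)\|,\quad\forall t\geq0.
\end{align}
\end{enumerate}
In particular, \eqref{eq-sys} is GAS if and only if \eqref{eq-main} holds for some change of coordinates on $\X$.
\end{theorem}

The ``if'' part of the last statement follows from the continuity of $H$ and $H^{-1}$ at $0$. The conclusion of Item \ref{item2}) implies local exponential stability, so this regularity cannot be expected in Item \ref{item1}).

The example of \cite{CWMB} is a Hurwitz linear ODE plus terms of order $\|x_t\|^2$. Item \ref{item2}) thus applies to it: in locally Lipschitz coordinates, it has no overshoot and converges at a uniform exponential rate. The map $H$ is necessarily unbounded on some ball, since the origin would otherwise be UGA.

To control the size of $H$, we show that it can be fitted to any given LKF.

\begin{theorem}[Every LKF is almost a norm]\label{th-LKF}
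Let the origin of \eqref{eq-sys} be AS. For every LKF $V$ and every $\kappa>1$, there is a change of coordinates $H$ on $\D$ such that
\begin{align}\label{eq-sandwich}
V(\phi)\leq\|H(\phi)\|\leq\kappa V(\phi),\quad\forall\phi\in\D.
\end{align}
\end{theorem}

\begin{theorem}[UGAS, ISS]\label{th-ISS}
Let $\kappa>1$. The system \eqref{eq-input} is ISS if and only if there are $\chi\in\mathcal K_\infty$ and a change of coordinates $H$ on $\X$, with both $H$ and $H^{-1}$ bounded, such that all solutions satisfy, for all $t\geq0$,
\begin{align}\label{eq-ISS}
\|H(x_t)\|\leq\max\big\{\kappa e^{-t}\|H(x_0)\|,\,\chi(\|u\|)\big\}.
\end{align}
In particular, \eqref{eq-sys} is UGAS if and only if its solutions satisfy $\|H(x_t)\|\leq\kappa e^{-t}\|H(x_0)\|$ for such an $H$.
\end{theorem}

The difference between GAS and UGAS therefore lies entirely in whether $H$ can be chosen bounded. As in \cite{GSW}, the gain in \eqref{eq-ISS} becomes the identity in the new input variable $\chi(|u|)u/|u|$.

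\subsection{Beyond delay systems}

Consider the mild solutions of
\begin{align}\label{eq-semilin}
\dot x=Ax+F(x)
\end{align}
on $E$, where $A$ generates a $C_0$-semigroup $e^{tA}$, $F:E\to E$ is Lipschitz on bounded sets and $F(0)=0$. The above definitions apply with $T_t\phi:=x(t)$.

\begin{theorem}[Semilinear equations]\label{th-semilin}
Suppose that the origin of \eqref{eq-semilin} is stable and attracts some ball $B_r$ uniformly. Let $\D$ be its region of attraction.
\begin{enumerate}
\item If $e^{A}$ is invertible, or if it is not bounded below, then for each $\kappa>1$ some change of coordinates on $\D$ satisfies $\|H(T_t\phi)\|\leq\kappa e^{-t}\|H(\phi)\|$.
\item If $F$ is $C^1$ and $\|e^{t(A+DF(0))}\|\leq Ce^{-\nu t}$ with $\nu>0$, then for each $\mu\in(0,\nu)$ some locally bi-Lipschitz change of coordinates on $\D$ satisfies $\|H(T_t\phi)\|\leq e^{-\mu t}\|H(\phi)\|$.
\end{enumerate}
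\end{theorem}

Stability and uniform attraction of a ball are clearly necessary for either conclusion. The first item covers all groups and all compact or nilpotent semigroups. Some structure is needed, however, as the next result shows.

\begin{proposition}[Failure for general semiflows]\label{prop-counter}
Every $E$ carries a jointly continuous UGAS semiflow $T$ for which no change of coordinates $H$ on $E$ and no constants $C,\mu>0$ satisfy $\|H(T_t\phi)\|\leq Ce^{-\mu t}\|H(\phi)\|$ for all $t\geq0$ and all $\phi$ near $0$.
\end{proposition}

\subsection{Rationale behind these results}

For Theorem \ref{th-main}, we build a functional that decreases along the TDS and also along an auxiliary ODE on $\X$. This ODE is assembled from the difference quotients $(T_h\phi-\phi)/h$, which are a standard approximation tool for nonlinear semigroups \cite{BrezisPazy}. It can be solved backward, so it identifies the level sets with one another and provides polar coordinates.

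The difference quotients need not approximate the TDS uniformly on balls. We therefore cover $\D$ by countably many tubes with convex sections, which both dynamics respect, and we rank them so that only finitely many matter at each level. A ball that meets infinitely many of these tubes may be stretched by $H$ into an unbounded set. This is how slow solutions are accommodated.

For Theorem \ref{th-LKF}, the possible obstruction is that the sets $\{V>a\}$ may have holes or several components, unlike the exterior of a ball of $E$. This is what happens in Proposition \ref{prop-counter}. For TDS, it is excluded by the following observation, which lets us push compact subsets of $\{V>a\}$ far away without leaving this set.

\begin{lemma}[Thin spikes are forgotten]\label{lem-spike}
Given a compact set $K\subset\X$ and $R,\eta>0$, there are $\delta>0$ and $w\in\X$ with $\|w\|=R$ such that, for all $\phi\in K$ and $\lambda\in[0,1]$, $T_\delta(\phi+\lambda w)$ is defined and
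\[
\|T_\delta(\phi+\lambda w)-\phi\|<\eta.
\]
\end{lemma}

\section{Proofs}\label{sec-proofs}

\subsection{Proof of Lemma \ref{lem-spike}}

Let $C$ bound $|f|$ on the closed ball of radius $\max_K\|\phi\|+R+1$. Take $\delta\in(0,\theta)$ with $C\delta<1$, a unit vector $v\in\R^n$, and
\[
w(\sigma):=R\max\{0,\,1-(\sigma+\theta)/\delta\}\,v.
\]
The solution $x$ from $\phi+\lambda w$ exists on $[0,\delta]$ and satisfies $|x(t)-\phi(0)|\leq C\delta$ there. Since $w$ vanishes on $[-\theta+\delta,0]$, we have $x_\delta(\sigma)=\phi(\sigma+\delta)$ for $\sigma\leq-\delta$. Hence $\|x_\delta-\phi\|\leq C\delta+\omega(\delta)$, where $\omega$ is a common modulus of continuity for $K$. This is less than $\eta$ for small $\delta$.

\subsection{Two preliminary observations}\label{sec-obs}

Let the origin be AS. Since compact sets are attracted uniformly, any continuous $p:S^k\to\D$ has the continuous extension
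\begin{align}\label{eq-cone}
P(r\xi):=T_{1/r-1}\,p(\xi),\quad r\in(0,1],\qquad P(0):=0,
\end{align}
with values in $\D$. The range of $P$ is compact, so it has empty interior. Consequently, $P-w$ avoids $0$ for some arbitrarily small $w$. If $p$ avoids $0$, it is homotopic in $\D_*$ to $p-w$ for small $w$. Thus \emph{$\D_*$ is homotopically trivial}.

Next, \emph{the states $\phi$ for which $t\mapsto T_t\phi$ is $C^1$ are dense in $\X$}. Indeed, this regularity holds when $\phi$ is $C^1$ and $\phi'(0)=f(\phi)$, because the solution is then $C^1$ from time $-\theta$ on. Given a $C^1$ history $\psi$, take a scalar $C^1$ function $g$ with $g'(0)=1$ and $\|g\|$ small. The map $v\mapsto f(\psi+gv)-\psi'(0)$ is a contraction of the closed ball of radius $|f(\psi)-\psi'(0)|+1$ in $\R^n$. Its fixed point gives a suitable state $\phi=\psi+gv$ close to $\psi$.

\subsection{Tubes}\label{sec-tubes}

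For $h>0$ and $\phi\in\D$, let $W_h(\phi):=(T_h\phi-\phi)/h$. A \emph{tube of length $\tau>0$} is a continuous function $q:\X\times[0,\tau+1]\to\R_{\geq0}$, Lipschitz in its first argument uniformly in the second, with the following properties.
\begin{itemize}
\item[(Q1)] Its \emph{support} $\{\phi:q(\phi,s)<1\text{ for some }s\}$ is a bounded subset of $\D$.
\item[(Q2)] If $q(\phi,s)<1$, then $q(T_t\phi,s+t)\leq q(\phi,s)$ for all $t\in[0,\tau+1-s]$.
\item[(Q3)] For $s\leq\tau$, the right derivative $q'(\phi,s;v)$ of $\sigma\mapsto q(\phi+\sigma v,s+\sigma)$ at $0$ exists and is convex in $v$. Given $\eta>0$, all sufficiently small $h>0$ satisfy $q'(\phi,s;W_h(\phi))\leq\eta$ for every $(\phi,s)$ with $q(\phi,s)<1$ and $s\leq\tau$.
\end{itemize}
The \emph{core} of the tube is the open set $\{\phi:q(\phi,0)<1/2\}$. Its \emph{end} is $\{\phi:q(\phi,s)<1\text{ for some }s\geq\tau\}$.

Recall that the directional derivative $G'(\phi;v)$ of a convex Lipschitz function $G$ is convex in $v$, has the same Lipschitz constant in $v$ as $G$, and satisfies
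\begin{align}\label{eq-convex}
G'(\phi;v)\leq\big(G(\phi+hv)-G(\phi)\big)/h,\quad\forall h>0.
\end{align}

\begin{lemma}[Tubes along solutions]\label{lem-thin}
Let $\phi\in\D$ and let $\delta>0$ satisfy $B_\delta\subset\D$. There is a tube whose core contains $\phi$, whose end lies in $B_\delta$, and whose support lies within distance $\delta$ of $\{T_t\phi:t\geq0\}$.
\end{lemma}

\begin{proof}
Choose $\tau>0$ with $\|T_s\phi\|<\delta/3$ for $s\geq\tau$. Let $L,h_0$ satisfy \eqref{eq-lip} on a ball containing the $\delta$-neighborhood of the orbit of $\phi$, and set $\eps:=\delta e^{-2L(\tau+1)}/3$. By Section \ref{sec-obs} and continuous dependence, there is a $C^1$ orbit $y(s)=T_sy(0)$ with $\|y(s)-T_s\phi\|<\eps/2$ on $[0,\tau+1]$. Define
\[
q(\psi,s):=\eps^{-1}e^{-2Ls}\|\psi-y(s)\|.
\]
Then $q(\phi,0)<1/2$, and $q(\psi,s)<1$ implies $\|\psi-T_s\phi\|<2\delta/3$. This proves the claims on the core, the end and the support. Iterating \eqref{eq-lip} gives (Q2). Every solution from the support thus reaches $B_\delta$, which gives (Q1).

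With $G:=\|\cdot\|$ and $z:=\psi-y(s)$, we have
\[
q'(\psi,s;v)=\eps^{-1}e^{-2Ls}\big(G'(z;v-\dot y(s))-2L\|z\|\big).
\]
Let $q(\psi,s)<1$, $s\leq\tau$ and $h\leq\min\{1,h_0,1/L\}$. By \eqref{eq-convex} and \eqref{eq-lip},
\[
G'\big(z;W_h(\psi)-W_h(y(s))\big)\leq\frac{e^{Lh}-1}{h}\|z\|\leq2L\|z\|.
\]
Hence $q'(\psi,s;W_h(\psi))\leq\eps^{-1}\|W_h(y(s))-\dot y(s)\|$. The right-hand side tends to $0$ with $h$, uniformly in $s$, so (Q3) holds.
\end{proof}

A ball around $0$ cannot in general be covered by finitely many such cores. The next tubes first squeeze it close to a compact set. Let $L_1>0$ be a Lipschitz constant of $f$ on $B_1$, let $c:=e^{2L_1(3\theta+1)}$, and let $K_r$ be the compact set of $L_1$-Lipschitz histories of norm at most $2cr$.

\begin{lemma}[Tubes around the origin]\label{lem-thick}
Let $r>0$ satisfy $cr<1$ and $B_{3cr}\subset\D$, and let $O$ be an open set containing $K_r$. There is a tube whose core contains $B_{r/4}$, whose end lies in $O$, and whose support lies in $B_{cr}$.
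\end{lemma}

\begin{proof}
For $\lambda>0$, define
\[
N(\phi):=\inf_\psi\max_{\sigma\in[-\theta,0]}e^{2\lambda\sigma}|\phi(\sigma)-\psi(\sigma)|,
\]
where $\psi$ ranges over the $L_1$-Lipschitz histories with $\psi(0)=\phi(0)$. This function is convex and $2$-Lipschitz, and $N(0)=0$. Let $\tau:=3\theta$ and
\[
q(\phi,s):=r^{-1}\max\big\{e^{-2L_1s}\|\phi\|,\ e^{\lambda s}N(\phi)\big\}.
\]
The claims on the core and on the support are immediate.

Let $q(\phi,s)<1$ and $0\leq t\leq\tau+1-s$. By Gr\"onwall's lemma, $\|T_t\phi\|\leq e^{L_1t}\|\phi\|<1$, so $|\dot x(t)|\leq L_1$. Any competitor $\psi$ for $N(\phi)$ can therefore be continued by the solution $x$ itself, which yields a competitor for $N(T_t\phi)$. It follows that $N(T_t\phi)\leq e^{-2\lambda t}N(\phi)$, and (Q2) holds.

If $s\leq\tau$ and $h\leq\min\{1,1/L_1,1/(2\lambda)\}$, these two estimates and \eqref{eq-convex} show that the derivatives of $\|\cdot\|$ and $N$ in the direction $W_h(\phi)$ are at most $2L_1\|\phi\|$ and $-\lambda N(\phi)$, respectively. The derivative of a maximum is the largest derivative of its active entries. Hence $q'$ is convex in $v$ and $q'(\phi,s;W_h(\phi))\leq0$, which gives (Q3).

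Finally, a point $\phi$ of the end satisfies $\|\phi\|<cr$ and $N(\phi)<re^{-3\lambda\theta}$. It is thus within distance $re^{-\lambda\theta}$ of $K_r$, and belongs to $O$ if $\lambda$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}, Item \ref{item1}): continuous coordinates}\label{sec-proof1}

\emph{Step 1: a ranked family of tubes.} Take a sequence $r_j\downarrow0$, $j\geq1$, with $cr_1<1$ and $B_{3cr_1}\subset\D$. Using Lemma \ref{lem-thin} with $\delta=r_{j+1}/4$ at the points of $K_{r_j}$, choose a finite family $\mathcal G_{2j}$ of tubes whose cores cover $K_{r_j}$. Let $\mathcal G_{2j-1}$ consist of the single tube given by Lemma \ref{lem-thick} for $r=r_j$, with $O$ the union of these cores. Using Lemma \ref{lem-thin} with $\delta=r_1/4$ and separability, choose a countable family $\mathcal G_0$ of tubes whose cores cover $\D$.

For each $i\geq0$, the ends of the tubes of $\mathcal G_i$ are covered by the cores of those of $\mathcal G_{i+1}$. By Lyapunov stability, the union of the supports in $\mathcal G_i$ shrinks to the origin as $i\to\infty$.

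We assign an offset $o_q$ to each tube $q$, whose length is denoted by $\tau_q$. The tubes of $\mathcal G_0$ receive the offsets $1,2,3,\dots$. For $i\geq1$, all tubes of $\mathcal G_i$ receive the offset
\[
a_i:=a_{i-1}-3-\max_{q\in\mathcal G_i}\tau_q,\qquad a_0:=0.
\]

\emph{Step 2: the functional.} Let $b(z):=0$ for $z\leq0$, $b(z):=z/(1-z)$ for $z\in[0,1)$ and $b(z):=+\infty$ for $z\geq1$. Define
\[
U_q(\phi):=\min_{s\in[0,\tau_q+1]}\big[o_q+\tau_q+1-s+b(q(\phi,s))\big]
\]
and $U:=\inf_qU_q$. We have $U_q\geq o_q$ everywhere, $U_q=+\infty$ off the support of $q$, and $U_q\leq o_q+\tau_q+2$ on its core. In particular, for $i\geq1$,
\begin{align}\label{eq-core}
U<a_{i-1}\quad\text{on the cores of the tubes of }\mathcal G_i.
\end{align}

It follows that $\{U<+\infty\}=\D$ and that each set $\{U\leq a\}$ is bounded. Moreover, $U(\phi)\to-\infty$ if and only if $\phi\to0$. One direction follows from \eqref{eq-core} for odd $i$. For the other, $U(\phi)<a_i$ forces $\phi$ to lie in a support from some $\mathcal G_{i'}$ with $i'>i$.

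For $a\in\R$, each function $\min\{U_q,a\}$ is Lipschitz. A small neighborhood of a nonzero point meets the supports of only finitely many tubes of offset at most $a$. Hence $\min\{U,a\}$ is locally Lipschitz on $\X\setminus\{0\}$. Thus $U$ is real-valued and locally Lipschitz on $\D_*$, and each \emph{band} $\{a\leq U\leq a'\}$, with $a,a'\in\R$, is closed in $\X$.

For the same reason, the value $U(\phi)$ at $\phi\in\D_*$ is attained by some pair $(q,s)$, which we call \emph{optimal}. An optimal pair satisfies $s<\tau_q$. Otherwise $\phi$ would lie in the end of $q$, and \eqref{eq-core} would give $U(\phi)<o_q$. Using the pair $(q,s+t)$ at $T_t\phi$, together with (Q2), we get
\begin{align}\label{eq-decay}
U(T_t\phi)\leq U(\phi)-t
\end{align}
for $t\in[0,1]$, hence for all $t\geq0$, with $U(0)=-\infty$.

\emph{Step 3: a reversible flow across the levels.} Let $D^+U(\phi;v)$ denote the upper right Dini derivative in the direction $v$. If $(q,s)$ is optimal at $\phi$, then using $(q,s+\sigma)$ at $\phi+\sigma v$ gives
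\begin{align}\label{eq-dini}
D^+U(\phi;v)\leq-1+\big(1+b(q(\phi,s))\big)^2q'(\phi,s;v),
\end{align}
because the derivative of $z/(1-z)$ is $(1+b(z))^2$.

Fix $k\in\mathbb Z$. Only finitely many tubes occur in optimal pairs on the band $\{|U-k|\leq1\}$. Indeed, their offsets are at most $k+1$, and all but finitely many tubes with such offsets have their support in $\{U<k-1\}$. For these pairs, $b(q(\phi,s))\leq k+1-o_q$ is bounded. By (Q3), there is $h_k>0$ such that the right-hand side of \eqref{eq-dini} is at most $-1/2$ for $v=W_{h_k}(\phi)$, at every point of this band and for every optimal pair. By \eqref{eq-lip}, we may take $h_k$ so small that $W_{h_k}$ is Lipschitz and bounded on a neighborhood of the band. Set
\begin{align}\label{eq-field}
W(\phi):=\sum_{k\in\mathbb Z}\max\{0,1-|U(\phi)-k|\}\,W_{h_k}(\phi).
\end{align}
This vector field is locally Lipschitz on $\D_*$ and bounded on every band. Its weights sum to $1$ and the right-hand side of \eqref{eq-dini} is convex in $v$, so $D^+U(\phi;W(\phi))\leq-1/2$ on $\D_*$.

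Let $\Phi$ be the local flow of the ODE $\dot\phi=W(\phi)$. Along its integral curves, $U$ decreases at a rate of at least $1/2$. In either time direction, a curve can thus stay in a band only for a finite time. It cannot cease to exist there, since its speed is bounded and the band is closed in $\X$. Hence every maximal integral curve meets every level set of $U$ exactly once.

Let $t(\phi,a)$ be the time at which the curve through $\phi$ meets $\{U=a\}$. It is continuous by strict monotonicity. For nearby pairs $(\phi,a)$ and $(\psi,a')$, with $t:=t(\phi,a)$, we have
\[
|t(\psi,a')-t|\leq2|U(\Phi_t\psi)-U(\Phi_t\phi)|+2|a-a'|,
\]
so it is locally Lipschitz. With $\Sigma:=\{U=0\}$ and $\pi(\phi):=\Phi_{t(\phi,0)}\phi$, the map
\begin{align}\label{eq-polar}
(\pi,U):\D_*\to\Sigma\times\R
\end{align}
is therefore a locally bi-Lipschitz homeomorphism, with inverse $(\xi,a)\mapsto\Phi_{t(\xi,a)}\xi$.

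\emph{Step 4: conclusion.} Given $\phi\in\Sigma$, choose a continuous linear form $l$ with $l(W(\phi))=1$. Near $\phi$, both $U$ and $l$ are strictly monotone along integral curves. Sliding along these curves is then a homeomorphism between a neighborhood of $\phi$ in $\Sigma$ and a neighborhood of $\phi$ in $\phi+\ker l$. By (T1), $\Sigma$ is an $\ell^2$-manifold. It is homotopically trivial by \eqref{eq-polar} and Section \ref{sec-obs}. By (T2), there is a homeomorphism $g:\Sigma\to\Sph$. Define
\[
H(\phi):=e^{U(\phi)}g(\pi(\phi)),\qquad H(0):=0.
\]
This maps $\D_*$ homeomorphically onto $\X\setminus\{0\}$, and $\|H\|=e^U$. By Step 2, $H$ and $H^{-1}$ are continuous at $0$ and $H^{-1}$ is bounded. Finally, \eqref{eq-decay} is exactly \eqref{eq-main}.

\subsection{Proof of Theorem \ref{th-main}, Item \ref{item2}): Lipschitz coordinates}\label{sec-proof2}

The norm $\|\phi\|_*:=\sup_{t\geq0}e^{\nu t}\|S_t\phi\|$ is equivalent to $\|\cdot\|$ and satisfies $\|S_t\phi\|_*\leq e^{-\nu t}\|\phi\|_*$. Since $f(\phi)-Df(0)\phi=o(\|\phi\|)$, Gr\"onwall's lemma gives
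\begin{align}\label{eq-linearization}
\|T_h\phi-S_h\phi\|\leq h\,o(\|\phi\|)\quad\text{as }\phi\to0,
\end{align}
uniformly in $h\in(0,1]$. The quotient $(e^{-\mu h}-e^{-\nu h})/h$ has a positive lower bound on $(0,1]$. Hence $\|T_t\phi\|_*\leq e^{-\mu t}\|\phi\|_*$ for all small $\phi$, first for $t\leq 1$ and then for all $t\geq0$. After multiplying $\|\cdot\|_*$ by a constant, this holds whenever $\|\phi\|_*\leq3$.

We repeat Steps 1 to 3, replacing all the families $\mathcal G_i$, $i\geq1$, by the single function
\[
U_0(\phi):=\mu^{-1}\ln\|\phi\|_*+b(\|\phi\|_*-2),
\]
which satisfies \eqref{eq-decay} wherever it is finite. We choose the tubes of $\mathcal G_0$ with ends in $\{\|\phi\|_*\leq1\}=\{U_0\leq0\}$, and set $U:=\min\{U_0,\inf_{q\in\mathcal G_0}U_q\}$. All offsets are at least $1$. Hence $U=U_0$ on $\{U<1\}$, and the conclusions of Step 2 remain valid.

In \eqref{eq-field}, we replace $W_{h_k}(\phi)$ by $-\mu\phi$ for $k\leq0$, and we require $\mu h_k\leq1$ for $k\geq1$. Where $U=U_0$, the derivative of $\|\cdot\|_*$ in each of these directions is at most $-\mu\|\phi\|_*/2$ by \eqref{eq-convex}. As $b$ is nondecreasing, this gives $D^+U(\phi;W(\phi))\leq-1/2$. Elsewhere $U\geq1$, only indices $k\geq1$ contribute, and \eqref{eq-dini} applies as before.

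We thus obtain the locally bi-Lipschitz map \eqref{eq-polar}, where $\Sigma$ is now the unit sphere of $\|\cdot\|_*$. Inside this sphere, $W(\phi)=-\mu\phi$, so $H_*(\phi):=e^{\mu U(\phi)}\pi(\phi)$ is the identity there. Hence $H_*$ is a locally bi-Lipschitz change of coordinates on $\D$, with bounded inverse and $\|H_*\|_*=e^{\mu U}$. Composing it with the bi-Lipschitz radial map $\psi\mapsto\|\psi\|_*\psi/\|\psi\|$ gives $H$ with $\|H\|=e^{\mu U}$. Then \eqref{eq-decay} yields \eqref{eq-main2}.

\subsection{Proof of Theorem \ref{th-LKF}: fitting a given LKF}\label{sec-proofLKF}

\emph{Step 1: the sets $\{V>a\}$, $a>0$, are homotopically trivial.} Let $p:S^k\to\{V>a\}$ be continuous, let $P$ be its extension \eqref{eq-cone}, and let $K$ be the range of $P$. Choose $\eta>0$ such that the $\eta$-neighborhood of $K$ lies in $\D$ and that of $p(S^k)$ lies in $\{V>a\}$. Choose $R>\alpha^{-1}(a)+\max_K\|\phi\|$, and take $\delta,w$ from Lemma \ref{lem-spike}.

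For $\phi\in K$ and $\lambda\in[0,1]$, the solution from $\phi+\lambda w$ enters $\D$, so $\phi+\lambda w\in\D$. If $\phi\in p(S^k)$, then
\[
V(\phi+\lambda w)\geq V\big(T_\delta(\phi+\lambda w)\big)>a.
\]
Thus $p$ is homotopic to $p+w$ within $\{V>a\}$. The extension $P+w$ takes values of norm larger than $\alpha^{-1}(a)$, so it stays in $\{V>a\}$ as well. The same argument with $K=\{0\}$ shows that $\{V>a\}$ is nonempty.

The remaining steps use only this property, and are valid for a continuous semiflow on an open subset $\D$ of any $E$.

\emph{Step 2: open bands.} Let $U:=\ln V$ on $\D_*$, and let $a<a'<a''$. For $\phi\in\D_*$, let $t(\phi)$ be the first $t\geq0$ with $V(T_t\phi)\leq e^{a'}$. We have $V(T_t\phi)>e^{a'}$ for $t<t(\phi)$ and $V(T_t\phi)<e^{a'}$ for $t>t(\phi)$, so $t(\cdot)$ is continuous. The homotopy $(\phi,\lambda)\mapsto T_{\lambda t(\phi)}\phi$ is a deformation retraction of both $\{U>a\}$ and $\{a<U<a''\}$ onto $\{a<U\leq a'\}$. By Step 1, every set $\{a<U<a''\}$ is homotopically trivial.

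\emph{Step 3: thickening the levels.} The level sets of $U$ may be irregular, so we replace them by slices of an open set. Let $\eps:=(\ln\kappa)/6$ and
\[
M:=\{(\phi,\xi,t)\in\D_*\times E\times\R:|U(\phi)-t|<\eps\}.
\]
Using $t-U(\phi)$ as last coordinate identifies $M$ with $\D_*\times E\times(-\eps,\eps)$, and $E\times(-\eps,\eps)\cong\ell^2$ by (T1). Apply (T3) to the cover of $\D_*$ by the sets $\{a<U<a+\eps\}$. We obtain a homeomorphism $G_1:M\to\D_*$ with
\begin{align}\label{eq-G1}
|U(G_1(\phi,\xi,t))-t|<2\eps.
\end{align}

For $k\in\mathbb Z$, let $I_k:=[k\eps,(k+1)\eps]$, and let $\Sigma_k$ and $M_k$ be the parts of $M$ where $t=k\eps$ and $t\in I_k$, respectively. They are open in $E\times E\times\{k\eps\}$ and in $E\times E\times I_k$, hence are $\ell^2$-manifolds by (T1).

The slice $\Sigma_k\cong\{|U-k\eps|<\eps\}\times E$ is homotopically trivial by Step 2. The set $M_k$ projects onto $\{(k-1)\eps<U<(k+2)\eps\}$ with convex fibers. This projection has a continuous section, obtained by taking $\xi=0$ and the point $t\in I_k$ closest to $U(\phi)$. So $M_k$ is homotopically trivial too. By (T2), $\Sigma_k\cong\Sph$ and $M_k\cong\ell^2$.

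\emph{Step 4: gluing.} The set $\Sigma_k\cup\Sigma_{k+1}$ is a $Z$-set of $M_k$. Indeed, as $M$ is open, any compact subset of $M_k$ can be moved off it by slightly contracting $t$ towards the midpoint of $I_k$. Likewise, $\Sph\times\partial I_k$ is a $Z$-set of $\Sph\times I_k\cong\ell^2$.

Fix a homeomorphism $\Sigma_k\to\Sph\times\{k\eps\}$ for each $k$. By (T4), those with indices $k$ and $k+1$ extend to a homeomorphism $M_k\to\Sph\times I_k$. These extensions glue to a homeomorphism $G_2:M\to\Sph\times\R$, which changes $t$ by at most $\eps$.

Write $G_2\circ G_1^{-1}=(g,\tilde U)$. By \eqref{eq-G1}, $|\tilde U-U|\leq3\eps$. Hence $H:=e^{\tilde U+3\eps}g$ is a homeomorphism from $\D_*$ onto $E\setminus\{0\}$ that satisfies \eqref{eq-sandwich}. With $H(0):=0$, the bounds $\alpha(\|\phi\|)\leq\|H(\phi)\|\leq\kappa V(\phi)$ show that $H$ and $H^{-1}$ are continuous at $0$.

\subsection{Proof of Theorem \ref{th-ISS}: UGAS and ISS}

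A bounded map that vanishes and is continuous at $0$ is dominated in norm by a $\mathcal K_\infty$ function. Applying this to $H$ and $H^{-1}$ shows that \eqref{eq-ISS} implies ISS.

Conversely, assume ISS. We recall the construction of an LKF through a stability margin, due to \cite{SW} for ODEs; see \cite{KPJ} for TDS. Let $\zeta(r):=2\beta(r,0)\geq2r$, and choose a Lipschitz $\rho\in\mathcal K_\infty$ with $\gamma(\rho(\zeta(r)))\leq r/4$. Consider
\begin{align}\label{eq-margin}
\dot x(t)=f\big(x_t,\rho(\|x_t\|)d(t)\big),\qquad\|d\|\leq1.
\end{align}
Let $r>0$ and $\|x_0\|\leq r$. As long as the solution has satisfied $\|x_t\|\leq\zeta(r)$, ISS gives $\|x_t\|\leq\beta(r,t)+r/4<\zeta(r)$. This bound thus holds at all times, and $\|x_t\|\leq r/2$ after a time that depends only on $r$. By iteration, \eqref{eq-margin} is UGAS uniformly in $d$.

By \cite[Proposition 7]{Sontag98}, for any $\tilde\beta\in\mathcal{KL}$ there are $\alpha,\bar\alpha\in\mathcal K_\infty$ with $\alpha(\tilde\beta(r,t))\leq\bar\alpha(r)e^{-2t}$. Hence the solutions of \eqref{eq-margin} satisfy
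\begin{align}\label{eq-KL}
\alpha(\|x_t\|)\leq\bar\alpha(\|x_0\|)e^{-2t}.
\end{align}
Define $V(x_0):=\sup_{t\geq0,\,d}e^t\alpha(\|x_t\|)$. Then $\alpha(\|\phi\|)\leq V(\phi)\leq\bar\alpha(\|\phi\|)$, and $V(x_t)\leq e^{-t}V(x_0)$ along \eqref{eq-margin}. By \eqref{eq-KL}, the terms with large $t$ are uniformly small on bounded sets. On bounded time intervals and bounded sets, solutions are Lipschitz in $x_0$ uniformly in $d$. Hence $V$ is continuous. Taking $d=0$, it is an LKF for $\dot x(t)=f(x_t,0)$.

Now consider a solution of \eqref{eq-input}. On any interval where $V(x_t)>\bar\alpha(\rho^{-1}(\|u\|))$, we have $\|u\|<\rho(\|x_t\|)$, so $x$ solves \eqref{eq-margin} there for some $d$. Since $t\mapsto V(x_t)$ is continuous,
\[
V(x_t)\leq\max\big\{e^{-t}V(x_0),\ \bar\alpha(\rho^{-1}(\|u\|))\big\}.
\]
Theorem \ref{th-LKF} gives $H$ with $\alpha(\|\phi\|)\leq\|H(\phi)\|\leq\kappa\bar\alpha(\|\phi\|)$, and \eqref{eq-ISS} holds with $\chi:=\kappa\bar\alpha\circ\rho^{-1}$. The statement on UGAS is the case in which $f$ does not depend on $u$.

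\subsection{Proof of Theorem \ref{th-semilin}: semilinear equations}

\emph{First item.} Stability and uniform attraction give a $\mathcal{KL}$ estimate on a small ball, hence \eqref{eq-KL} on that ball. Define $V(\phi):=\sup_{t\geq0}e^t\alpha(\|T_t\phi\|)$ on $\D$. Each point of $\D$ has a neighborhood that is mapped into this ball at some fixed time. The terms with large $t$ are thus locally uniformly small, so $V$ is finite and continuous. It is an LKF in the sense of Definition \ref{def-LKF}. By Steps 2 to 4 of Section \ref{sec-proofLKF}, it suffices to show that the sets $\{V>a\}$ are homotopically trivial.

Suppose that $e^A$ is not bounded below. Then no $e^{\delta A}$ with $\delta>0$ is bounded below, as $e^{k\delta A}=e^{(k\delta-1)A}e^A$ for integers $k\geq1/\delta$. Let $K$ be compact and $R,\eta>0$. For small $\delta$, the variation of constants formula gives
\[
T_\delta(\phi+\lambda w)=e^{\delta A}\phi+\lambda e^{\delta A}w+O(\delta),
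\]
uniformly in $\phi\in K$, $\|w\|=R$ and $\lambda\in[0,1]$. Moreover, $e^{\delta A}\phi\to\phi$ uniformly on $K$. Choosing first $\delta$ small, and then $w$ with $e^{\delta A}w$ small, we get the conclusion of Lemma \ref{lem-spike}. Step 1 of Section \ref{sec-proofLKF} then applies.

If $e^A$ is invertible, the semigroup extends to a group \cite{Pazy}. Solutions can then be continued backward uniquely, either forever or until their norm blows up. In both cases $V$ tends to $+\infty$. Every maximal orbit in $\D_*$ thus meets every level of $\ln V$ exactly once, at a time that depends continuously on the state and on the level. As in \eqref{eq-polar}, $\D_*\cong\{V=1\}\times\R$, with $\ln V$ as second coordinate. Hence $\{V>a\}\cong\D_*$, which is homotopically trivial by the argument of Section \ref{sec-obs}.

\emph{Second item.} Let $S_t:=e^{t(A+DF(0))}$ and define $\|\cdot\|_*$ as in Section \ref{sec-proof2}. The proof given there does not use Lemma \ref{lem-thick}. It uses only \eqref{eq-lip} in some equivalent norm, \eqref{eq-linearization}, and the density of $C^1$ orbits. The first two follow from the variation of constants formula for $S_t$ and Gr\"onwall's lemma in the norm $\|\cdot\|_*$. The third holds because $F$ is $C^1$, so that initial states in the domain of $A$ give classical solutions \cite[Section 6.1]{Pazy}.

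\subsection{Proof of Proposition \ref{prop-counter}: general semiflows}

For $j\in\mathbb Z$, let $Y_j$ be a tree with three legs joined at a branch point: an entry leg and an exit leg of length $1$, and a side leg of length $l_j:=1+|j|$. Let
\[
A_j:=\{\phi\in E:2^{-j-1}\leq\|\phi\|\leq2^{-j}\}.
\]
Both $\Sph\times Y_j$ and $A_j$ are homeomorphic to $\ell^2$ by (T1) and (T2). The slices over the entry and exit leaves form a $Z$-set of $\Sph\times Y_j$, and the two boundary spheres form a $Z$-set of $A_j$. By (T4), there is a homeomorphism $\Sph\times Y_j\to A_j$ that sends $(\xi,\text{entry leaf})$ to $2^{-j}\xi$ and $(\xi,\text{exit leaf})$ to $2^{-j-1}\xi$.

Identify the exit leaf of $Y_j$ with the entry leaf of $Y_{j+1}$. This gives an infinite tree $Y$ and a homeomorphism $G:\Sph\times Y\to E\setminus\{0\}$. Let the points of $Y$ move at unit speed towards $j=+\infty$, keep $\xi$ fixed, and transport this semiflow by $G$. With $T_t0:=0$, we have $\|T_t\phi\|\leq2\|\phi\|$, so $T$ is jointly continuous on $E$. No solution spends more time than $1+l_j$ in $A_j$. Hence $T$ is UGAS.

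Suppose that $H$, $C$ and $\mu$ exist. Let $\Gamma_j$ be the image under $G$ of the slice over the branch point of $Y_j$, and $\Omega_j$ the image of the part over the rest of its side leg. Then $\Omega_j$ is open in $E$ and
\[
\partial\Omega_j\subset\Gamma_j\subset T_{l_j}(\Omega_j).
\]
For large $j$, the number $m_j:=\sup_{\Omega_j}\|H\|$ is positive, and it is finite by continuity of $H$ at $0$. Moving radially outward from any point of the bounded open set $H(\Omega_j)$, we reach its boundary $H(\partial\Omega_j)$. Therefore
\[
m_j\leq\sup_{\Gamma_j}\|H\|\leq Ce^{-\mu l_j}m_j,
\]
which is impossible for large $j$.

\section{Conclusion}

For retarded systems that are Lipschitz on bounded sets, GAS is equivalent to uniform exponential stability without overshoot after a homeomorphism of the state space. The unbounded transients of \cite{MH} and the unbounded convergence times of \cite{CWMB} are thus not invariants of the dynamics. They describe how the balls of the supremum norm sit relative to it. This property rests on the structure of delay equations, since it fails for general semiflows.

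The change of coordinates acts on whole histories and is not explicit, and the transformed semiflow need not be a TDS. Estimates in the original norm therefore still require bounded reachability sets. We do not know whether $\kappa=1$ can be achieved in Theorem \ref{th-ISS}, nor whether the first item of Theorem \ref{th-semilin} holds when $e^A$ is bounded below but not invertible.

\end{document}
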